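# GENERALIZED SEQUENTIAL NORMAL COMPACTNESS OF LOCALLY COUPLED SETS AND PROPERTY A

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider closed, possibly nonconvex sets in $\ell_p$ spaces with finite-dimensional fibres, $1<p<\infty$, whose coordinates are coupled locally along a graph of bounded degree with Yu's property A. We characterize their generalized sequential normal compactness by limit normals that satisfy a Følner condition. In terms of these normals, and with no compactness assumption, we obtain an exact extremal principle, a criterion and an exact bound for metric regularity, and a normal cone calculus for infinitely many constraints. These results fail on every graph of bounded degree without property A.

2020 *Mathematics Subject Classification.* Primary: 49J52, 49J53; Secondary: 47A53, 51F30.

*Key words and phrases.* Variational analysis, generalized sequential normal compactness, extremal principle, metric regularity, limit operators, property A.

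## 1. Introduction and preliminaries

In finite dimensions, the calculus rules and regularity criteria of Mordukhovich's theory need only a qualification condition: some system of relations among limiting normals must have no nonzero solution. In infinite dimensions they also need normal compactness [12]. Generalized sequential normal compactness (GSNC) unifies the compactness conditions in use [18, 20], and Wang, Yang and Long [19] showed how it passes through finitely many operations. Such rules derive compactness from compactness of the data, which basic sets in function spaces often lack [11]. This leaves the questions of how to decide GSNC for a given set, and of what replaces it when it fails.

We answer both questions for sets in sequence spaces whose coordinates interact locally along a graph, such as a time axis, a lattice or a scenario tree (see [16] for models of this kind). We allow limits of normals to be taken in a frame that moves through the graph. Our main result, Theorem 2.2, shows that on graphs with property A every extreme way of losing compactness is realized by a *single* such limit, and that this limit has a Følner property. GSNC thereby becomes a qualification condition, and the finite-dimensional form of the theory is restored. For a translation-invariant system of constraints at the origin, the condition involves only one finite-dimensional normal cone.

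For infinite systems of sets, neighborhood dual criteria are given in [9], and limiting normals to countable systems in finite dimensions are treated in [13]. The work closest to ours in method is linear. Moving frames come from the theory of limit operators [14]. Lindner and Seidel [10] proved that a band-dominated operator on $\mathbb Z^d$ is Fredholm exactly when all its limit operators are invertible. Špakula and Willett [17] extended this to spaces with property A and showed that property A is needed. Truncating a generalized solution along sets with small boundary is Shnol's argument; see [8], and see [1] for converse results on Schrödinger operators. Our random choice of a base vertex is modeled on [2].

All Banach spaces below are real, separable and reflexive, hence Asplund. For a closed set $\Omega$, a point $z\in\Omega$ and $\varepsilon\ge0$, the set $\widehat N_\varepsilon(z;\Omega)$ of $\varepsilon$-normals consists of all $z^*$ with
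$$\langle z^*,z'-z\rangle\le\varepsilon\|z'-z\|+o(\|z'-z\|)\quad\text{as } z'\to z\text{ in }\Omega .$$
The Fréchet normal cone is $\widehat N:=\widehat N_0$. The Mordukhovich cone $N(\bar z;\Omega)$ consists of the weak\* limits of sequences $z_k^*\in\widehat N(z_k;\Omega)$ with $z_k\to\bar z$ in $\Omega$.

A multifunction $F$ is metrically regular around $(\bar x,\bar y)\in\operatorname{gph}F$ if, for some $\kappa$, we have $\operatorname{dist}(x,F^{-1}(y))\le\kappa\operatorname{dist}(y,F(x))$ near this point. The infimum of such $\kappa$ is $\operatorname{reg}F(\bar x,\bar y)\in[0,\infty]$. We use two standard facts.

**(F1)** [12, Theorem 2.33]. Suppose a convex Lipschitz function $\varphi$ attains a local minimum over a closed set $\Omega$ at $z$, and let $\gamma>0$. Then there are a subgradient of $\varphi$ and a Fréchet normal to $\Omega$, both at points within $\gamma$ of $z$, whose sum has norm at most $\gamma$. In particular, every $\varepsilon$-normal at $z$ is within $\varepsilon+2\gamma$ of a Fréchet normal at a point within $\gamma$ of $z$.

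**(F2)** [12, Theorem 4.5]. If $\operatorname{gph}F$ is closed, then, with $a/0=\infty$ and $\sup\emptyset=0$,
$$\operatorname{reg}F(\bar x,\bar y)=\lim_{\eta\downarrow0}\ \sup\Big\{\frac{\|y^*\|}{\|x^*\|}\ \Big|\ 0\ne(x^*,y^*)\in\widehat N(z;\operatorname{gph}F),\ \|z-(\bar x,\bar y)\|\le\eta\Big\}.$$

Throughout, $1<p<\infty$ and $1/p+1/q=1$. We let $G$ be a countable graph, not necessarily connected, identified with its vertex set. Its closed balls are $B(i,n)$, and we write $B(i):=B(i,1)$. We assume $|B(i)|\le\Delta<\infty$ for all $i$. The boundary of $V\subset G$ is
$$\partial V:=\{i\mid B(i)\text{ meets both }V\text{ and its complement}\}.$$
Let $J=\{1,\dots,m\}$, and let $E$ be the $\ell_p$-product of finite-dimensional normed spaces $E_s$, $s\in J$. We work in
$$Z=\ell_p(G;E)=\prod_{s\in J}\ell_p(G;E_s),\qquad Z^*=\ell_q(G;E^*).\tag{1.1}$$
For a function $z^*=(z_s^*)_{s\in J}$ from any graph into $E^*$, put
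$$\|z^*\|_V:=\Big(\sum_{i\in V}\|z^*(i)\|^q\Big)^{1/q}.$$

**Definition 1.1** (see [19]). Let $J_1,J_2\subset J$. A set $\Omega\subset Z$ is *GSNC at $\bar z\in\Omega$ with respect to $J_1$ through $J_2$* if the following holds. Whenever $\varepsilon_k\downarrow0$, $z_k\to\bar z$ in $\Omega$, and $z_k^*\in\widehat N_{\varepsilon_k}(z_k;\Omega)$ is weak\* null with $\|z^*_{ks}\|\to0$ for $s\in J_2$, one has $\|z^*_{ks}\|\to0$ for $s\in J_1$.

By (F1), it suffices to test Fréchet normals. The case $J_2=J\setminus J_1$ is partial sequential normal compactness (PSNC), and the case $J_2=\emptyset$ is strong PSNC.

**Definition 1.2.** A closed set $\Omega\subset Z$ is *locally coupled around $\bar z\in\Omega$* if there are $L,\delta>0$ with the following property. For all $z,z'\in\Omega$ within $\delta$ of $\bar z$ and every finite $V\subset G$, there is $z''\in\Omega$ such that
$$z''=z'\ \text{ on }V\setminus\partial V,\qquad z''=z\ \text{ outside }V\cup\partial V,\qquad\|z''-z\|\le L\|z'-z\|.$$

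Products of closed subsets of $E$ are locally coupled. So is the graph of every system of generalized equations
$$y(i)\in g_i\big(x|_{B(i)}\big)+Q_i(x(i))\qquad(i\in G),\tag{1.2}$$
where the $g_i$ are uniformly Lipschitz and the $Q_i$ are arbitrary multifunctions with closed graphs. To see this, take $x''=x+1_V(x'-x)$. Put $y''(i)=y'(i)+g_i(x'')-g_i(x')$ on $V$, and $y''(i)=y(i)+g_i(x'')-g_i(x)$ elsewhere. The form (1.2) includes difference inclusions, complementarity systems and KKT systems on networks.

A *frame* consists of a connected, locally finite graph $G'$ and maps $\pi_k\colon G'\to G$ such that, for all $i\in G'$ and $n\in\mathbb N$, the map $\pi_k$ is an isomorphism of $B(i,n)$ onto $B(\pi_k(i),n)$ for large $k$. Thus $\pi_k(\partial V)=\partial\pi_k(V)$ for finite $V$ and large $k$. The frame is *at infinity* if $\pi_k(i)$ eventually leaves each finite set, for one and hence for every $i$.

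There are only finitely many isomorphism types of rooted balls of each radius. By a diagonal argument, every sequence of vertices of $G$ therefore has a subsequence of the form $\pi_k(o)$, for some frame and some $o\in G'$.

**Definition 1.3.** A function $z^*\colon G'\to E^*$ is a *limit normal* to $\Omega$ at $\bar z$ along a frame if there are $z_k\to\bar z$ in $\Omega$ and $z_k^*\in\widehat N(z_k;\Omega)$ with
$$z_k^*(\pi_k(i))\to z^*(i)\qquad\text{for all }i\in G'.$$
It is a limit normal *at infinity* if the frame is at infinity. Finite sets $V_n\subset G'$ form a *Følner sequence* for $z^*$ if
$$\|z^*\|_{V_n}>0\qquad\text{and}\qquad\|z^*\|_{\partial V_n}/\|z^*\|_{V_n}\to0 .$$
We call $z^*$ *Følner* if it has such a sequence. In particular, a Følner function is nonzero.

Neither the sequence $z_k^*$ nor the function $z^*$ is required to be bounded. A nonzero element of $N(\bar z;\Omega)$, restricted to a component of $G$ on which it is nonzero, is a limit normal along the constant frame given by inclusion. It is Følner along large balls because it is $q$-summable.

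Finally, $G$ has *property A* if for each $\beta>0$ there is $D$ such that, for every finite measure $w$ on $G$, some $R\subset G$ satisfies
$$w(R)\le\beta\,w(G),\qquad\text{every component of }G\setminus R\text{ has at most }D\text{ vertices}.\tag{1.3}$$
This is the weighted hyperfiniteness of [7], which is equivalent to Yu's original notion [21] by [15]. It holds for lattices, for trees and planar graphs of bounded degree, and for Cayley graphs of amenable or hyperbolic groups; see [6]. It is preserved when vertices at distance at most $r$ are joined, so any finite range of interaction can be accommodated.

Section 2 characterizes GSNC, and Section 3 derives the regularity criterion and the calculus. Section 4 shows that property A is necessary and that no algorithm can replace our criteria.

## 2. GSNC in sequence spaces

In this section $\Omega\subset Z$ is locally coupled around $\bar z$, with constants $L$ and $\delta$. This assumption enters only through the following truncation estimate.

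**Lemma 2.1.** *Let $z\in\Omega$ with $\|z-\bar z\|<\delta$, let $z^*\in\widehat N(z;\Omega)$, and let $V\subset G$ be finite. Then $1_Vz^*\in\widehat N_\varepsilon(z;\Omega)$ with $\varepsilon=(L+1)\|z^*\|_{\partial V}$.*

*Proof.* For $z'\in\Omega$ near $z$, take $z''$ from Definition 1.2. The vector $e=z''-z-1_V(z'-z)$ is supported in $\partial V$, and $\|e\|\le(L+1)\|z'-z\|$. Hence
$$\langle1_Vz^*,z'-z\rangle=\langle z^*,z''-z\rangle-\langle z^*,e\rangle\le o(\|z'-z\|)+\varepsilon\|z'-z\|.\qquad\square$$

When $0<\|z^*\|_V<\infty$, define the *profile* of $z^*$ on $V$ to be the probability vector
$$\rho(z^*,V):=\big(\|z_s^*\|_V^q/\|z^*\|_V^q\big)_{s\in J}.$$
Let $S$ be the set of all limits of $\rho(z_k^*,G)$, where
$$z_k^*\in\widehat N_{\varepsilon_k}(z_k;\Omega),\qquad\|z_k^*\|=1,\qquad\varepsilon_k\to0,\qquad z_k\to\bar z\text{ in }\Omega .$$
Let $S_\infty$ be the subset obtained from weak\* null sequences $z_k^*$. Both sets are compact by a diagonal argument, and by (F1) they do not change if we require $\varepsilon_k=0$.

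Let $P$ be the set of all limits of $\rho(z^*,V_n)$, where $z^*$ is a limit normal to $\Omega$ at $\bar z$ and $(V_n)$ is a Følner sequence for it. Let $P_\infty$ be the subset obtained from limit normals at infinity.

**Theorem 2.2.** *Let $\Omega\subset Z$ be locally coupled around $\bar z$.*

(i) *One has $P\subset S$ and $P_\infty\subset S_\infty$.*

(ii) *If $G$ has property A, then every extreme point $\bar\rho$ of $\operatorname{co}S$ belongs to $P$, and every extreme point $\bar\rho$ of $\operatorname{co}S_\infty$ belongs to $P_\infty$. In both cases the limit normal can be chosen with $z_s^*\equiv0$ whenever $\bar\rho_s=0$. In particular, with no closure taken,*
$$\operatorname{co}S=\operatorname{co}P,\qquad\operatorname{co}S_\infty=\operatorname{co}P_\infty .$$

*Proof.* (i) Let $z^*,z_k^*,V_n$ be as in Definition 1.3, with $\rho(z^*,V_n)$ convergent. Fix $n$ and put $W=\pi_k(V_n)$. For large $k$, Lemma 2.1 shows that $1_Wz_k^*/\|z_k^*\|_W$ is a unit $\varepsilon_{nk}$-normal at $z_k$, where
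$$\lim_{k\to\infty}\varepsilon_{nk}=(L+1)\|z^*\|_{\partial V_n}/\|z^*\|_{V_n}.$$
Its profile tends to $\rho(z^*,V_n)$ as $k\to\infty$. Choosing $k=k_n$ large enough gives $P\subset S$. If the frame is at infinity, we can also make $W$ avoid the first $n$ vertices in a fixed enumeration of $G$. The resulting unit vectors are weak\* null, so $P_\infty\subset S_\infty$.

(ii) We treat $S_\infty$. The proof for $S$ is the same, with the sets $K$ and $K_k$ below taken empty.

Put $\Sigma=\operatorname{co}S_\infty$, a compact convex set. Its extreme point $\bar\rho$ lies in $S_\infty$. Choose weak\* null unit vectors $z_k^*\in\widehat N(z_k;\Omega)$ with $z_k\to\bar z$ and $\rho(z_k^*,G)\to\bar\rho$. Define probability measures on $G$ by $\mu_k(V)=\|z_k^*\|_V^q$.

*Step 1: most of the mass lies in pieces of bounded size with profile near $\bar\rho$.* We claim that for each $\eta\in(0,1)$ there is $D$ with the following property. For all large $k$, the connected sets $V$ satisfying
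$$|V|\le D,\quad\mu_k(V)>0,\quad\mu_k(\partial V)\le\eta\,\mu_k(V),\quad|\rho(z_k^*,V)-\bar\rho|<\eta\tag{2.1}$$
cover a set of $\mu_k$-measure at least $1-\eta$.

Since $\bar\rho$ is extreme, the only probability measure on $\Sigma$ with barycenter $\bar\rho$ is the point mass at $\bar\rho$. By weak compactness of the probability measures on the simplex, there is therefore $\gamma\in(0,\eta/2)$ such that:

$(*)$ If a probability measure on the simplex has barycenter within $\gamma$ of $\bar\rho$ and gives mass at least $1-\gamma$ to the $\gamma$-neighborhood of $\Sigma$, then it gives mass at least $1-\eta/2$ to the open $\eta$-ball about $\bar\rho$.

Next, there are $\varepsilon>0$ and a finite set $K\subset G$ such that:

$(**)$ Every unit $\varepsilon$-normal to $\Omega$ at a point within $\varepsilon$ of $\bar z$ that vanishes on $K$ has its profile within $\gamma$ of $S_\infty$.

Otherwise, letting $\varepsilon\to0$ and letting $K$ exhaust $G$, we would obtain a point of $S_\infty$ at distance at least $\gamma$ from $S_\infty$.

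Put $\theta=\min\{\eta,(\varepsilon/(L+1))^q\}$, and let $D$ correspond to $\beta=\theta\gamma/(4\Delta^2)$ in (1.3). Apply (1.3) to the weights $w(i)=\mu_k(B(i))$, whose sum is at most $\Delta$. We obtain a set $R$, depending on $k$, with
$$\mu_k(R)\le w(R)\le\theta\gamma/(4\Delta).$$
Let $V$ range over the components of $G\setminus R$. Each point of $\partial V$ is within distance $1$ of $R$, and each vertex lies in at most $\Delta$ of these boundaries. Hence
$$\sum_V\mu_k(\partial V)\le\Delta\,w(R)\le\theta\gamma/4 .$$
The components with $\mu_k(\partial V)>\theta\mu_k(V)$ thus have total mass at most $\gamma/4$. The components meeting $K$ lie in the $D$-neighborhood of $K$. This is a fixed finite set, so its mass tends to zero.

Let $\mathcal V$ be the family of the remaining components of positive mass. For large $k$ its total mass is at least $1-\gamma$. By Lemma 2.1 and $(**)$, the profile $\rho(z_k^*,V)$ is within $\gamma$ of $\Sigma$ for every $V\in\mathcal V$.

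Partition $G$ into the members of $\mathcal V$ and one leftover set. For each part $V$ of positive mass, place the mass $\mu_k(V)$ at the point $\rho(z_k^*,V)$. The resulting probability measure has barycenter $\rho(z_k^*,G)$, so $(*)$ applies for large $k$. The members of $\mathcal V$ satisfying (2.1) therefore have total mass at least $1-\eta/2-\gamma\ge1-\eta$. This proves the claim.

*Step 2: one vertex is good at all scales.* For $l\ge1$, apply Step 1 with $\eta_l=2^{-l-2}$. This gives a bound $D_l$ valid for all $k\ge k_l$. Choose finite sets $K_k$ that exhaust $G$ so slowly that $\mu_k(K_k)\to0$. Put
$$\sigma_k(V)=\sum_{s:\ \bar\rho_s=0}\|z^*_{ks}\|_V^q,\qquad t_k=\sigma_k(G),\qquad M_n=2^{n+3}\Delta^n .$$
Then $t_k\to0$. Counting in two ways gives
$$\sum_{h\in G}\mu_k(B(h,n))\le\Delta^n,\qquad\sum_{h\in G}\sigma_k(B(h,n))\le\Delta^nt_k .$$
Consequently each of the inequalities
$$\mu_k(B(h,n))\le M_n\,\mu_k(\{h\}),\qquad\sigma_k(B(h,n))\le M_nt_k\,\mu_k(\{h\})\tag{2.2}$$
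fails only on a set of vertices $h$ of $\mu_k$-measure at most $2^{-n-3}$. Over all $n\ge1$, these exceptional sets have total measure at most $1/4$.

The exceptional sets from Step 1, over all $l$ with $k_l\le k$, also have total measure at most $1/4$. For large $k$ we can therefore choose $h_k\notin K_k$ with $\mu_k(\{h_k\})>0$ such that:

- (2.2) holds at $h_k$ for every $n\ge1$;
- for every $l$ with $k_l\le k$, the vertex $h_k$ lies in a connected set $V_{kl}$ satisfying (2.1) with $\eta_l$ and $D_l$.

*Step 3: passage to the limit.* Along a subsequence, $h_k=\pi_k(o)$ for some frame. This frame is at infinity because $h_k\notin K_k$.

The vectors $u_k^*=z_k^*/\|z_k^*(h_k)\|$ are Fréchet normals at $z_k$. By (2.2), the functions $u_k^*\circ\pi_k$ are bounded on each ball of $G'$, uniformly for large $k$. Since $E$ is finite-dimensional, a further subsequence converges pointwise to a limit normal $z^*$ with $\|z^*(o)\|=1$. The second inequality in (2.2) gives $z_s^*\equiv0$ whenever $\bar\rho_s=0$.

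For large $k$, the set $V_{kl}$ is the image under $\pi_k$ of a subset of the finite ball $B(o,D_l)$. After a diagonal extraction, $V_{kl}=\pi_k(V_l)$ for a fixed set $V_l\ni o$ and all large $k$. Letting $k\to\infty$ in (2.1) yields
$$\|z^*\|_{\partial V_l}^q\le\eta_l\|z^*\|_{V_l}^q,\qquad|\rho(z^*,V_l)-\bar\rho|\le\eta_l .$$
Thus $\bar\rho\in P_\infty$. The equalities of convex hulls follow from (i), because a compact convex subset of $\mathbb R^m$ is the convex hull of its extreme points. $\square$

We can now characterize all the GSNC conditions at once.

**Theorem 2.3.** *Let $G$ have property A, let $\Omega\subset Z$ be locally coupled around $\bar z$, and let $J_1,J_2\subset J$. The following are equivalent:*

(i) *$\Omega$ is GSNC at $\bar z$ with respect to $J_1$ through $J_2$.*

(ii) *For every limit normal $z^*$ at infinity with $z_s^*\equiv0$ for $s\in J_2$, and every Følner sequence $(V_n)$ for $z^*$,*
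$$\|z_s^*\|_{V_n}/\|z^*\|_{V_n}\to0\qquad(s\in J_1).$$

*In particular, $\Omega$ is PSNC at $\bar z$ with respect to $J_1$ if and only if no Følner limit normal at infinity has $z_s^*\equiv0$ for all $s\notin J_1$.*

*Proof.* Call a probability vector *bad* if it vanishes on $J_2$ but not identically on $J_1$. Weak\* null sequences are bounded. Normalizing and passing to a subsequence, we see that (i) fails exactly when $S_\infty$ contains a bad vector.

If (ii) fails, a subsequence of $\rho(z^*,V_n)$ converges to a bad vector, which lies in $S_\infty$ by Theorem 2.2(i).

Conversely, write a bad vector of $S_\infty$ as a convex combination, with positive coefficients, of extreme points of $\operatorname{co}S_\infty$. All of them vanish on $J_2$, and at least one is bad. Theorem 2.2(ii) then gives a limit normal violating (ii). The last assertion follows because the coordinates of a profile sum to $1$. $\square$

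The absence of a closure in Theorem 2.2 is essential to this proof. A vector that vanishes on $J_2$ may be a limit of vectors none of which vanishes there.

## 3. GSNC and generalized differentiation

In this section $X=\ell_p(G;E)$ and $Y=\ell_p(G;H)$, where $E$ and $H$ are finite-dimensional. We begin with metric regularity, from which the calculus will follow.

**Theorem 3.1.** *Let $G$ have property A, and let the graph of $F\colon X\rightrightarrows Y$ be locally coupled around $(\bar x,\bar y)$. Then $F$ is metrically regular around $(\bar x,\bar y)$ if and only if $\operatorname{gph}F$ has no Følner limit normal of the form $(0,y^*)$ at this point. Moreover,*
$$\operatorname{reg}F(\bar x,\bar y)=\max\ \lim_{n\to\infty}\frac{\|y^*\|_{V_n}}{\|x^*\|_{V_n}}.\tag{3.1}$$
*The maximum runs over the limit normals $(x^*,y^*)$ and their Følner sequences for which the limit exists in $[0,\infty]$. It is understood as $0$ if there are none.*

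*Proof.* Apply Section 2 to $\Omega=\operatorname{gph}F$ with the two factors $X$ and $Y$. If $S=\emptyset$, then $P=\emptyset$, and (F2) gives $\operatorname{reg}F(\bar x,\bar y)=0$. Otherwise (F2) gives
$$\operatorname{reg}F(\bar x,\bar y)=\max_{\rho\in S}(\rho_2/\rho_1)^{1/q}.$$
The maximizer $\bar\rho$ is an endpoint of the segment $\operatorname{co}S$. By Theorem 2.2, $\bar\rho\in P\subset S$, which proves (3.1).

If $F$ is not metrically regular, then $\bar\rho_1=0$, and Theorem 2.2(ii) provides a Følner limit normal with $x^*\equiv0$. Conversely, such a normal makes (3.1) infinite. $\square$

When $G$ is a single vertex, Theorem 3.1 is Mordukhovich's finite-dimensional criterion with its exact bound. The Asplund space criterion [12, Theorem 4.18] has a separate PSNC requirement, which is here absorbed into the kernel condition.

We turn to inverse images. A *band operator* $T\colon X\to Y$ is given by
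$$(Tx)(i)=\sum_{j\in B(i)}T_{ij}x(j),\qquad\sup_{i,j}\|T_{ij}\|<\infty .$$
Let $\Theta\subset Y$ be locally coupled around $\bar c=T\bar x$. A *multiplier* is a limit normal $\lambda$ to $\Theta$ at $\bar c$ along a frame for which the limits $T'_{ij}=\lim_kT_{\pi_k(i)\pi_k(j)}$ exist for all $i\in G'$ and $j\in B(i)$. Every frame has a subsequence with this property. Put
$$(T'^*\lambda)(j):=\sum_{i\in B(j)}(T'_{ij})^*\lambda(i).$$
Our qualification condition is
$$\text{no Følner multiplier }\lambda\text{ satisfies }T'^*\lambda=0.\tag{3.2}$$

**Theorem 3.2.** *Let $G$ have property A, let $T$ be a band operator, and let $\Theta$ be locally coupled around $T\bar x$. Then (3.2) holds if and only if $F(x):=\Theta-Tx$ is metrically regular around $(\bar x,0)$. In that case the following assertions hold.*

(i) $N(\bar x;T^{-1}(\Theta))\subset T^*N(T\bar x;\Theta)$.

(ii) *Write $X$ as a product (1.1), and let $J_1,J_2\subset J$. Suppose that for every multiplier $\lambda$ at infinity such that $x^*:=T'^*\lambda$ has $x_s^*\equiv0$ for $s\in J_2$, and every Følner sequence $(V_n)$ for $(x^*,\lambda)$,*
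$$\|x_s^*\|_{V_n}/\|(x^*,\lambda)\|_{V_n}\to0\qquad(s\in J_1).$$
*Then $T^{-1}(\Theta)$ is GSNC at $\bar x$ with respect to $J_1$ through $J_2$.*

*Proof.* We first check that $\operatorname{gph}F=\{(x,y)\mid Tx+y\in\Theta\}$ is locally coupled. Take two of its points $(x,y)$ and $(x',y')$ near $(\bar x,0)$, and a finite set $V$. Definition 1.2, applied to $Tx+y$ and $Tx'+y'$, gives $c''\in\Theta$. Then $x''=x+1_V(x'-x)$ and $y''=c''-Tx''$ have the required properties.

The isomorphism $(x,y)\mapsto(x,Tx+y)$ maps $\operatorname{gph}F$ onto $X\times\Theta$. Hence
$$\widehat N((x,y);\operatorname{gph}F)=\{(T^*\lambda,\lambda)\mid\lambda\in\widehat N(Tx+y;\Theta)\}.\tag{3.3}$$
Up to passing to a subsequence of the frame, the limit normals to $\operatorname{gph}F$ are therefore exactly the pairs $(T'^*\lambda,\lambda)$ with $\lambda$ a multiplier. The stated equivalence now follows from Theorem 3.1.

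Assume (3.2) and put $\Omega=T^{-1}(\Theta)$. For some $\kappa$ we have $\operatorname{dist}(x,\Omega)\le\kappa\operatorname{dist}(Tx,\Theta)$ near $\bar x$. Let $x_k\to\bar x$ in $\Omega$, and let $x_k^*\in\widehat N(x_k;\Omega)$ converge weak\* to $x^*$, with $\|x_k^*\|\le M$. The function
$$\varphi_k(x)=-\langle x_k^*,x\rangle+\|x-x_k\|/k$$
is $(M+1)$-Lipschitz and has a local minimum over $\Omega$ at $x_k$. By exact penalization, for large $k$ the pair $(x_k,Tx_k)$ locally minimizes
$$\varphi_k(x)+\kappa(M+1)\|Tx-c\|\qquad\text{over }(x,c)\in X\times\Theta .$$
The subgradients of this convex function have the form $(-x_k^*+b/k+T^*u,\,-u)$, with $\|b\|\le1$ and $\|u\|\le\kappa(M+1)$. So (F1) gives $c_k\to T\bar x$ in $\Theta$ and a bounded sequence $\lambda_k\in\widehat N(c_k;\Theta)$ with
$$\|T^*\lambda_k-x_k^*\|\to0.\tag{3.4}$$
The sequence $\lambda_k$ has weak\* convergent subsequences. The limit $\lambda$ of any of them satisfies $\lambda\in N(T\bar x;\Theta)$ and $T^*\lambda=x^*$. This proves (i).

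For (ii), suppose in addition that $x^*=0$ and $\|x^*_{ks}\|\to0$ for $s\in J_2$. A nonzero limit $\lambda$ would give a Følner multiplier along a constant frame, contrary to (3.2). Hence $\lambda_k$ is weak\* null.

By Theorem 2.3, the hypothesis of (ii) says that $\operatorname{gph}F$ is GSNC with respect to $J_1$ through $J_2$, with $Y$ regarded as one further factor. Apply this to the normals $(T^*\lambda_k,\lambda_k)$ at $(\bar x,c_k-T\bar x)$. Together with (3.4), it gives $\|x^*_{ks}\|\to0$ for $s\in J_1$. $\square$

Theorem 3.2 is the counterpart, for locally coupled data, of Theorems 2.2 and 3.2 in [19], with their compactness assumptions removed.

When $\Theta=\{0\}$, the graph of $F$ is PSNC with respect to $Y$ exactly when $T$ has closed range of finite codimension. By Theorem 2.3, this fails exactly when some limit equation $T'^*\lambda=0$ at infinity has a Følner solution. The theorems of [10, 17] cover the larger class of band-dominated operators, but they produce a noninvertible limit operator rather than such a solution.

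For two sets, we obtain an exact extremal principle and an intersection rule. Recall that $\bar x\in\Omega_1\cap\Omega_2$ is a *local extremal point* if $(\Omega_1-a_k)\cap\Omega_2\cap U=\emptyset$ for some neighborhood $U$ of $\bar x$ and some sequence $a_k\to0$.

**Theorem 3.3.** *Let $G$ have property A, and let $\Omega_1,\Omega_2\subset X$ be locally coupled around a common point $\bar x$. Exactly one of the following holds.*

(i) *There are a frame and a Følner function $x^*$ such that, along this frame, $x^*$ is a limit normal to $\Omega_1$ and $-x^*$ is a limit normal to $\Omega_2$ at $\bar x$.*

(ii) *The mapping $x\mapsto(\Omega_1-x)\times(\Omega_2-x)$ is metrically regular around $(\bar x,0)$.*

*Case (i) occurs at every local extremal point. In case (ii),*
$$N(\bar x;\Omega_1\cap\Omega_2)\subset N(\bar x;\Omega_1)+N(\bar x;\Omega_2).$$

*Proof.* Apply Theorem 3.2 with $\Theta=\Omega_1\times\Omega_2$ and $Tx=(x,x)$. Multipliers are pairs $(\lambda_1,\lambda_2)$ of limit normals along one frame, and $T'^*(\lambda_1,\lambda_2)=\lambda_1+\lambda_2$. Thus (i) is the negation of (3.2), which gives the alternative and the inclusion. In case (ii), $\operatorname{dist}(\bar x,(\Omega_1-a)\cap\Omega_2)\le\kappa\|a\|$ for small $a$, so $\bar x$ is not a local extremal point. $\square$

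Unlike Theorem 3.1 in [19], this result requires no GSNC property of either set.

Next we treat infinitely many constraints, for which the multipliers are explicit. Let $C_i\subset H$, $i\in G$, be arbitrary closed sets, and put
$$\Theta=\{c\in Y\mid c(i)\in C_i\text{ for all }i\in G\}.\tag{3.5}$$
Given $\bar c\in\Theta$, a frame and $i\in G'$, let $N_i$ be the set of limits of sequences
$$v_k\in\widehat N(h_k;C_{\pi_k(i)}),\qquad h_k\in C_{\pi_k(i)},\qquad\|h_k-\bar c(\pi_k(i))\|\to0 .$$
Along a constant frame, $N_i=N(\bar c(i);C_i)$. If $C_i=C$ for all $i$ and $\bar c=0$, then $N_i=N(0;C)$ along every frame.

**Theorem 3.4.** *Let $T$ be a band operator, let $\Theta$ be given by (3.5), and let $\bar c=T\bar x\in\Theta$. The limit normals to $\Theta$ at $\bar c$ along a frame are exactly the functions $\lambda$ with $\lambda(i)\in N_i$ for all $i$. If $G$ has property A and (3.2) holds, then*
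$$N\Big(\bar x;\bigcap_{i\in G}\{x\mid(Tx)(i)\in C_i\}\Big)\subset\big\{T^*\lambda\ \big|\ \lambda\in\ell_q(G;H^*),\ \lambda(i)\in N(\bar c(i);C_i)\text{ for all }i\big\}.$$

*Proof.* Varying one coordinate at a time shows that each $\lambda\in\widehat N(c;\Theta)$ satisfies $\lambda(i)\in\widehat N(c(i);C_i)$ for all $i$. Hence limit normals take their values in the sets $N_i$, and elements of $N(\bar c;\Theta)$ take theirs in $N(\bar c(i);C_i)$. The displayed inclusion follows from Theorem 3.2(i).

Conversely, let $\lambda(i)\in N_i$ for all $i$, with defining sequences $h_{ik}$ and $v_{ik}$. Choose finite sets $W_k$ that exhaust $G'$ so slowly that $\pi_k$ is injective on $W_k$ and
$$\sum_{i\in W_k}\|h_{ik}-\bar c(\pi_k(i))\|^p\to0 .$$
At $\pi_k(i)$, for $i\in W_k$, let $c_k$ and $\lambda_k$ take the values $h_{ik}$ and $v_{ik}$. Elsewhere put $c_k=\bar c$ and $\lambda_k=0$. Then $c_k\to\bar c$ in $\Theta$. Since $\lambda_k$ has finite support, $\lambda_k\in\widehat N(c_k;\Theta)$. Finally, $\lambda_k\circ\pi_k\to\lambda$ pointwise. $\square$

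If $(Tx)(i)$ lists the values of $x$ on $B(i)$, Theorem 3.4 is an intersection rule for infinitely many closed sets, the $i$th of which restricts only the coordinates in $B(i)$. The following example shows how (3.2) can be evaluated.

**Example 3.5.** Let $G$ be the tree in which each vertex $i$ has one parent and two children $i_1,i_2$. Let $g\colon\mathbb R^2\to\mathbb R$ be Lipschitz, with $g(0)=0$ and Mordukhovich subdifferential $\partial g(0)\subset(0,\infty)^2$. At $\bar x=0$, consider the system
$$x(i)\ge g(x(i_1),x(i_2))\qquad(i\in G).$$
Here $(Tx)(i)=(x(i_1),x(i_2),x(i))$ and $C_i=\operatorname{epi}g$. Let $\alpha$ and $\beta$ be the minimum and maximum of $a_1^q+a_2^q$ over $a\in\partial g(0)$. We claim that *(3.2), and hence metric regularity in $\ell_p$, holds if and only if $1\notin[\alpha,\beta]$.*

After passing to a subsequence, each frame inherits the parent and child relations. Multipliers have the form $\lambda(i)=r(i)(a(i),-1)$ with $r(i)\ge0$ and $a(i)\in\partial g(0)$. The equation $T'^*\lambda=0$ reads
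$$r(i_l)=a_l(i)\,r(i)\qquad(l=1,2).$$
Let $\mu$ be the measure with weights $r(i)^q$, which are comparable to $\|\lambda(i)\|^q$. The set of children of a finite set $V$ has mass between $\alpha\mu(V)$ and $\beta\mu(V)$, and it differs from $V$ only within $\partial V$. Thus
$$\mu(\partial V)\ge\operatorname{dist}(1,[\alpha,\beta])\,\mu(V),$$
and (3.2) holds if $1\notin[\alpha,\beta]$.

Suppose now that $\alpha\le1\le\beta$. Use the constant frame and set $r(o)=1$ at some vertex $o$. On each generation of descendants of $o$, choose $a(i)$ to attain $\alpha$ if that generation has mass greater than $1$, and to attain $\beta$ otherwise. Choose $a(i)$ arbitrarily elsewhere. This determines a solution $r$ on the whole tree, and every generation below $o$ has mass in $[\alpha,\beta]$. The union of the first $n$ generations has mass at least $n\alpha$, while its boundary has bounded mass. Hence (3.2) fails.

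For $g(u,v)=2^{-1/q}(u+v)$, the nonzero solutions $\lambda$ are neither bounded nor $q$-summable, although regularity fails. So neither of these conditions can replace the Følner condition.

## 4. GSNC and the underlying graph

We now show that the class of graphs cannot be enlarged. As in [17], the obstruction is a form of expansion.

We use Elek's theorem [6, Theorem 1] in its contrapositive form. *If a graph of bounded degree lacks property A, then there is $\varepsilon>0$ such that, for every $N$, it has a nonempty finite subgraph in which each nonempty set $M$ of at most $N$ vertices has more than $\varepsilon|M|$ outgoing edges.*

**Theorem 4.1.** *Suppose that $G$ lacks property A. Then there is a band operator $T$ on $X=Y=\ell_p(G;\mathbb R)$ such that (3.2) holds for $\Theta=\{0\}$ and $\bar x=0$, while:*

(i) *the graph of $F=-T$ is not PSNC with respect to $Y$;*

(ii) *$F$ is not metrically regular;*

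(iii) *$N(0;T^{-1}(\Theta))\not\subset T^*N(0;\Theta)$;*

(iv) *the origin is a local extremal point of $\operatorname{gph}F$ and $X\times\{0\}$, but case (i) of Theorem 3.3 does not occur.*

*Thus each of Theorems 2.3, 3.1, 3.2 and 3.3 holds for all data on $G$ if and only if $G$ has property A.*

*Proof.* We first construct pairwise disjoint nonempty finite subgraphs $\Gamma_n$ such that each nonempty $M\subset\Gamma_n$ with $|M|\le n$ has more than $\varepsilon|M|/2$ outgoing edges in $\Gamma_n$.

Let $K$ be the union of the subgraphs already constructed. Take the subgraph from Elek's theorem with $N\ge n+|K|+2\Delta|K|/\varepsilon$. It has more than $N$ vertices, since its whole vertex set has no outgoing edges. Delete the vertices of $K$. Then repeatedly delete any nonempty set $M$ with $|M|\le n$ that has at most $\varepsilon|M|/2$ edges to the rest of the current graph.

At any stage, the union $U$ of the deleted sets $M$ has at most $\Delta|K|+\varepsilon|U|/2$ outgoing edges in the original subgraph. So $|U|\le N$ implies $|U|\le2\Delta|K|/\varepsilon$. Each step adds at most $n$ vertices, so this bound persists by induction. The process therefore stops at a nonempty graph, which we take as $\Gamma_n$.

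Let $\mathcal L_n$ be the combinatorial Laplacian of $\Gamma_n$. Define $T$ to be $\mathcal L_n+I/n$ on each $\Gamma_n$ and the identity elsewhere. This is a symmetric band matrix with finite invertible diagonal blocks.

*Proof of (i)–(iv).* The normalized indicator functions $u_n$ of the sets $\Gamma_n$ are weakly null and satisfy $Tu_n=u_n/n$, in both $\ell_p$ and $\ell_q$. By (3.3), this gives (i). The operators $T$ and $T^*$ are injective and not bounded below, so neither is onto. This gives (ii). It also gives (iii), since $T^{-1}(\Theta)=\{0\}$ has normal cone $X^*$.

For $a$ outside the range of $T$, the set $\operatorname{gph}F-(0,a)$ misses $X\times\{0\}$. Hence the origin is a local extremal point. Limit normals to $X\times\{0\}$ have the form $(0,\lambda)$, so (iv) will follow from (3.2).

*Proof of (3.2).* We claim that there is $c>0$, independent of $n$, such that
$$\|Tu\|_q\ge c\|u\|_q\quad\text{whenever $u$ is supported in some }M\subset\Gamma_n\text{ with }|M|\le n.\tag{4.1}$$
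The matrix $\Pi=I-\mathcal L_n/(2\Delta)$ is symmetric, stochastic and positive semidefinite. Its compression $\Pi_M$ to $M$ has norm at most $1$ on $\ell_1$ and on $\ell_\infty$. For $u$ supported in $M$, the discrete Cheeger inequality [5] gives
$$\langle\mathcal L_nu,u\rangle\ge\frac{\varepsilon^2}{8\Delta}\|u\|_2^2 .$$
Thus $\Pi_M$ has norm at most $1-\varepsilon^2/(16\Delta^2)$ on $\ell_2$. By Riesz–Thorin interpolation, its norm on $\ell_q$ is at most $1-\gamma$, where $\gamma>0$ depends only on $\varepsilon,\Delta,q$. Since
$$1_MTu=(2\Delta+1/n)u-2\Delta\Pi_Mu,$$
we obtain (4.1). We may assume $c\le1$.

Let $T'^*\lambda=0$ along a frame. If the frame is not at infinity, a subsequence of $\pi_k$ stabilizes pointwise to an isomorphism onto a component of $G$. Then $\lambda$, extended by zero, solves $T\lambda=0$ pointwise on $G$. The blocks of $T$ are finite and invertible, so $\lambda=0$.

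If the frame is at infinity, fix a finite $V\subset G'$. For large $k$, the set $\pi_k(V)$ misses every $\Gamma_n$ with $n<|V|$. Transfer $1_V\lambda$ to $G$ by $\pi_k$, apply (4.1) block by block, and let $k\to\infty$. This gives
$$c\|\lambda\|_V\le\|T'^*(1_V\lambda)\|_q .$$
Outside $V$, the function $T'^*(1_V\lambda)$ involves only values of $\lambda$ on $\partial V$. On $V$ it equals $-T'^*(1_{G'\setminus V}\lambda)$, which again involves only such values. Hence $c\|\lambda\|_V\le C\|\lambda\|_{\partial V}$ with $C$ independent of $V$, and $\lambda$ is not Følner. $\square$

Our criteria involve solutions on infinite graphs. The last theorem shows that, already on $\mathbb Z^2$, no finite procedure can take their place.

**Theorem 4.2.** *Let $G=\mathbb Z^2$. Consider $F(x)=\Theta-Tx$, where $T$ is a translation-invariant band operator with integer entries, and $\Theta$ is given by (3.5) with every $C_i$ equal to one finite union $C$ of closed rational half-spaces through the origin. No algorithm decides from $T$ and $C$ whether $\operatorname{gph}F$ is PSNC at the origin with respect to $Y$. The same holds for metric regularity of $F$ around the origin.*

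*Proof.* Let $\mathcal W$ be a nonempty finite set of square tiles whose east, north, west and south sides carry colors from $\{1,\dots,d\}$. Encode a tile $t$ by the vector $v_t\in H=(\mathbb R^d)^4$ whose four blocks are the unit vectors of its colors. For $x=(a,b)\in\ell_p(\mathbb Z^2;\mathbb R^d\times\mathbb R^d)$, put
$$(Tx)(i)=\big(a(i),\,b(i),\,-a(i-e_1),\,-b(i-e_2)\big),\qquad C=\bigcup_{t\in\mathcal W}\{h\mid\langle v_t,h\rangle\le0\}.$$

Every Fréchet normal to $C$ lies on one of the rays $\mathbb R_+v_t$. Let $\mathbf 1$ be the vector of ones. Near any positive multiple of $\mathbf 1-v_t$, the set $C$ coincides with the half-space of $t$, and this point lies on its boundary. Hence $N(0;C)=\bigcup_t\mathbb R_+v_t$.

For any frame, the maps $\pi_k-\pi_k(o)$ stabilize along a subsequence to an isomorphism $G'\to\mathbb Z^2$, which identifies $T'$ with $T$. By Theorem 3.4, the multipliers are therefore the functions $\lambda(i)=r(i)v_{t(i)}$ with $r(i)\ge0$ and $t(i)\in\mathcal W$. Each of them also occurs at infinity, along translations.

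The equation $T^*\lambda=0$ says that the east block of $\lambda(i)$ equals the west block of $\lambda(i+e_1)$, and that the north block of $\lambda(i)$ equals the south block of $\lambda(i+e_2)$. Its nonzero solutions are thus exactly those for which $r$ is a positive constant and $t(\cdot)$ is a tiling with matching colors. They are Følner along large squares.

By Theorems 2.3 and 3.2, each of the two properties is equivalent to the statement that $\mathcal W$ does not tile the plane. This is undecidable by Berger's theorem [3]. $\square$

**Remark 4.3.** Some sets of tiles admit only aperiodic tilings [3]. Consequently, even for translation-invariant data, it is not enough to test (3.2) on periodic multipliers.

**Remark 4.4.** Our proofs use finite-dimensional fibres in Step 3 of Theorem 2.2, and a finite range of interaction in Lemma 2.1. We make no claim for infinite-dimensional fibres or long-range interactions. Further equivalent forms of property A can be found in [4].
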